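\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defi}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\hA}{\hat A_n}
\DeclareMathOperator{\tr}{tr}

\title{Consistency of fiducial covariance estimation\\ via elementary inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized fiducial inference attaches a distribution to an unknown covariance
matrix without the use of a prior. Shi, Hannig, Lai and Lee (2017) justified
this distribution by two theorems: it is asymptotically normal when the zeros of
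the covariate matrix are known, and it selects the true clique model when the
cliques are unknown. We give short, self-contained proofs of both, for both
choices of the Jacobian. For the first, we bound the rescaled fiducial density
by a Student $t$ kernel on the whole parameter space and apply dominated
convergence once. For the second, the key fact is that a smooth nonnegative
function vanishes to second order at its zeros. The proofs also yield almost
sure convergence in the first theorem and the exact condition on the penalty for
overfitted models in the second.
\end{abstract}

\section{Introduction}

An estimate of a covariance matrix is more useful when it comes with a measure
of uncertainty. Shi, Hannig, Lai and Lee \cite{Shi} obtained one by writing the
covariance of a Gaussian sample as $\Sigma=AA^T$ and deriving the generalized
fiducial distribution (GFD) of the covariate matrix $A$. Their theory consists
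of a Bernstein--von Mises theorem \cite[Theorem 4.1]{Shi}, which is the result
featured in their abstract, and a theorem on the selection of cliques
\cite[Theorem 5.1]{Shi}, which they call their main theorem. We prove both and
keep their numbering.

The proof of asymptotic normality in \cite{Shi} follows Sonderegger and Hannig
\cite{SH}. It divides the parameter space into three regions, and it calls on
the Bayesian Bernstein--von Mises theorem, the asymptotic normality of the
maximum likelihood estimator (MLE), and a uniform strong law for U-statistics
\cite{YJ}. Two general theorems have appeared since. Borgert and Hannig
\cite{BH} treat GFDs under local asymptotic normality, given exponentially
consistent tests, convergence of the Jacobian and a suitable splitting of the
likelihood. Miller \cite[Theorem 4]{Miller}, whose method is closest to ours,
treats generalized posteriors deterministically by dominated convergence, given
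a fixed proper prior, a local expansion and a separation condition. In either
case the hypotheses would still have to be verified for the present model.

Our proof needs none of these theorems. It rests on one global inequality: the
likelihood ratio against the MLE $\hA$ is at most
$(1+c\|A-\hA\|^2)^{-n/2}$. A fixed power of the likelihood absorbs the Jacobian,
so there is no tail region to estimate and no test to construct. Spending part
of the likelihood in this way is the splitting idea of \cite{BH}, which is also
present in the tail estimate of \cite{Shi}.

The proof of clique selection in \cite{Shi} uses a spectral bound for
determinants \cite{IL}, the central limit theorem, and a formula for the mean
absolute determinant of a Gaussian matrix. We keep its use of the strong law and
of Stirling's formula, and remove these three tools. The overfitted models are
handled by observing that the gap in Fischer's determinant inequality has a
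minimum, and hence zero gradient, at the true covariance.

Sections~\ref{sec:gfi} and \ref{sec:model} set up the GFD and the covariance
model. Section~\ref{sec:bvm} is devoted to asymptotic normality and
Section~\ref{sec:select} to cliques. A short discussion follows in
Section~\ref{sec:disc}, and the proofs are collected in Section~\ref{sec:app}.

\section{Generalized fiducial inference}\label{sec:gfi}

Suppose that data are generated as $X=G(U,\theta)$, where the law of $U$ is
known. The GFD has density proportional to $f(x,\theta)J(x,\theta)$, where $f$
is the likelihood and the Jacobian $J$ is obtained by applying a functional $D$
to the derivative of $G$ in $\theta$; see \cite{HILL}. For an $n\times k$ matrix
$M$ with $n\ge k$, the two functionals used in \cite{Shi} are
\begin{equation}\label{eq:D}
D(M)=
\begin{cases}
\sqrt{\det(M^TM/n)}=\bigl(n^{-k}\sum_{\bi}(\det M_{\bi})^2\bigr)^{1/2}
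 & (l_2\text{-norm}),\\[4pt]
\binom nk^{-1}\sum_{\bi}|\det M_{\bi}| & (l_\infty\text{-norm}).
\end{cases}
\end{equation}
Here $M_{\bi}$ runs over the submatrices formed by $k$ rows of $M$, and the
equality in the first line is the Cauchy--Binet formula. In both cases $D(M)$
is a norm of the vector of minors $(\det M_{\bi})_{\bi}$. This lets us treat the
two cases together.

\section{The fiducial covariance model}\label{sec:model}

Let $Y_i=A_0Z_i$, where the $Z_i$ are independent $N(0,\Id)$ vectors in $\R^p$
and $A_0$ is invertible. Put $\Sigma_0=A_0A_0^T$. As in \cite{Shi}, $p$ is fixed
and $n\to\infty$. We write $\by$ for the first $n\ge p$ observations, $V$ for the
$n\times p$ matrix with rows $Y_i^T$, and $S_n=V^TV/n$. The norm $\|\cdot\|$ is
the Frobenius norm. The likelihood is
\begin{equation}\label{eq:F}
f(\by,A)=(2\pi)^{-np/2}F(S_n,A)^{-n/2},\qquad
F(S,A)=\det(AA^T)\,e^{\tr\{S(AA^T)^{-1}\}}.
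\end{equation}

\subsection{Jacobian for a sparse model}

A sparse model prescribes a set $T_i$ of $p_i$ free positions in row $i$ of $A$,
the other entries being zero. Such matrices form a linear space $\cL$, which we
identify with $\R^d$, $d=\sum_ip_i$. The parameter space $\Theta$ is a Borel set
of invertible matrices in $\cL$. Let $W_i(A)$ consist of the columns of $A^{-T}$
indexed by $T_i$. The GFD of \cite[Section 3.3]{Shi} is the density on $\Theta$
given by
\begin{equation}\label{eq:GFD}
r(A|\by)\propto J(\by,A)f(\by,A),\qquad
J(\by,A)=\prod_{i=1}^pD\bigl(VW_i(A)\bigr).
\end{equation}

\subsection{Laws of large numbers}

By the strong law, $S_n\to\Sigma_0$ almost surely. Moreover, for each fixed
$p\times k$ matrix $W$ of rank $k$,
\begin{equation}\label{eq:LLN}
D(VW)\ \text{converges almost surely to a constant in }(0,\infty).
\end{equation}
For the $l_2$-norm this holds because $D(VW)^2=\det(W^TS_nW)$. For the
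$l_\infty$-norm we use Hoeffding's strong law \cite[Section 5.4]{Serfling}: if
$h$ is symmetric and $h(Y_1,\dots,Y_k)$ is integrable, then the average of $h$
over the $k$-element subsets of the sample converges almost surely to
$Eh(Y_1,\dots,Y_k)$. Here $h=|\det(W^TY_1,\dots,W^TY_k)|$, which is integrable
and almost surely positive.

\section{Asymptotic normality of the fiducial distribution}\label{sec:bvm}

The hypothesis of \cite[Theorem 4.1]{Shi} is that $A$ and $AA^T$ are in
one-to-one correspondence. Changing the sign of a column preserves both $\cL$
and $AA^T$, so this hypothesis presupposes a restriction on $\Theta$. We use
only the following form of it.

\begin{defi}\label{def:id}
An interior point $A_0$ of $\Theta\subset\cL$ is \emph{identified} if
\begin{itemize}
\item[(a)] the map $A\mapsto AA^T$ is one-to-one on a neighborhood of $A_0$ in
$\cL$, and
\item[(b)] $A_0$ is the only solution of $AA^T=\Sigma_0$ in the closure
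$\overline\Theta$.
\end{itemize}
\end{defi}

Condition (b) says that $AA^T\to\Sigma_0$ forces $A\to A_0$ in $\Theta$, which
is used tacitly in the tail estimate of \cite{Shi}. Under either natural reading
of the one-to-one hypothesis, every interior point is identified. In both, (a)
is immediate and only (b) needs a word.

\begin{itemize}
\item \emph{The map is one-to-one up to column signs on the invertible matrices
of $\cL$, and $\Theta$ contains one matrix from each sign class.} Another
solution has the form $A_0E$, with $E\ne\Id$ a diagonal sign matrix. If
$A\in\Theta$ were close enough to $A_0E$, then $AE$ would lie in $\Theta$ too,
which is excluded.
\item \emph{The set $\Theta$ consists of the invertible matrices satisfying
convex constraints, such as a positive diagonal, and the map is one-to-one on
$\Theta$.} If $A_1\in\overline\Theta$ were another solution, then
$(1-t)A_0+tA_1$ and $tA_0+(1-t)A_1$ would have the same covariance. For small
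$t>0$ they are distinct points of $\Theta$, which is excluded.
\end{itemize}

Let $I(A_0)$ be the $d\times d$ Fisher information matrix of one observation,
and let $Q$ be the corresponding quadratic form on $\cL=\R^d$. Write
$F_n=F(S_n,\cdot)$. By \eqref{eq:F}, an MLE is a minimizer $\hA$ of $F_n$ on
$\Theta$, and we set
\[
\rho_n(A)=F_n(A)/F_n(\hA).
\]
We need one proposition on the likelihood, which is deterministic, and one on
the Jacobian.

\begin{prop}\label{prop:lik}
Suppose that $A_0$ is identified and $S_n\to\Sigma_0$. Then $Q$ is positive
definite and an MLE exists for all large $n$. For any choice of MLEs,
$\hA\to A_0$ and
\begin{equation}\label{eq:local}
\log\rho_n(A_n)=Q(A_n-\hA)+o(\|A_n-\hA\|^2)\quad\text{whenever }A_n\to A_0
\text{ in }\cL.
\end{equation}
Moreover, there is $c>0$ such that for all large $n$ and all $A\in\Theta$,
\begin{equation}\label{eq:global}
\rho_n(A)\ge c\|A^{-1}\|^2\qquad\text{and}\qquad
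\rho_n(A)\ge1+c\|A-\hA\|^2.
\end{equation}
\end{prop}

\begin{prop}\label{prop:jac}
Almost surely there are $K,J_0\in(0,\infty)$ such that
$J(\by,A)\le K\|A^{-1}\|^d$ for all $n\ge p$ and $A\in\Theta$, and
$J(\by,A_n)\to J_0$ whenever $A_n\to A_0$.
\end{prop}

\begin{thm}[Asymptotic normality]\label{thm:bvm}
Suppose that $A_0$ is identified. Let $\hA$ be an MLE, and let $\pi^*(B,\by)$ be
the density of $B=\sqrt n(A-\hA)$ when $A$ is drawn from $r(A|\by)$. Under either
norm,
\begin{equation}\label{eq:bvm}
\int_{\R^d}\left|\pi^*(B,\by)-
\frac{\sqrt{\det I(A_0)}}{(2\pi)^{d/2}}\,e^{-Q(B)/2}\right|dB\longrightarrow0
\end{equation}
almost surely, and hence in probability.
\end{thm}

In \eqref{eq:bvm} the integral runs over the free entries, and the argument and
constant of the normal density, which are misprinted in \cite[(4.2)]{Shi}, have
been corrected.

\section{Selection of the clique model}\label{sec:select}

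A clique model $\cM$ is a partition of $\{1,\dots,p\}$ into cliques
$R_1,\dots,R_k$, of sizes $g_1,\dots,g_k$. Let $m(\cM)=\sum_i\binom{g_i}2$ count
the pairs of coordinates that share a clique. For a positive definite $S$, let
$S^{\cM}$ be the positive definite matrix that agrees with $S$ on the blocks
$R_i\times R_i$ and vanishes elsewhere. Let $V^R$ consist of the columns of $V$
indexed by $R$. The GFD on clique models is \cite[(5.3)]{Shi}
\begin{equation}\label{eq:rM}
r(\cM|\by)\propto(\det S_n^{\cM})^{-n/2}\prod_{i=1}^k
\pi^{g_i^2/2}\,D(V^{R_i})^{g_i}\,
\frac{\Gamma_{g_i}(n/2)}{\Gamma_{g_i}(g_i/2)},
\end{equation}
where $\Gamma_g(x)=\pi^{g(g-1)/4}\prod_{j=0}^{g-1}\Gamma(x-j/2)$. Given
penalties $q_{\cM}(n)>0$, the penalized GFD is the probability distribution
$r_p(\cM|\by)\propto q_{\cM}(n)\,r(\cM|\by)$.

A model is \emph{compatible} if $\Sigma_0^{\cM}=\Sigma_0$. As in \cite{Shi}, the
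true model $\cM_0$ is the finest compatible one. Every other compatible model
arises by merging cliques of $\cM_0$, and therefore has $m(\cM)>m(\cM_0)$. We
measure the lack of fit of a model by
\[
\phi_{\cM}(S)=\log\det S^{\cM}-\log\det S .
\]
The first assertion below is Fischer's classical inequality with its case of
equality.

\begin{lemma}\label{lem:gap}
For positive definite $S$ we have $\phi_{\cM}(S)\ge0$, with equality if and only
if $S^{\cM}=S$. If $\cM$ is compatible, then
$\phi_{\cM}(S)=O(\|S-\Sigma_0\|^2)$ as $S\to\Sigma_0$.
\end{lemma}

\begin{thm}[Clique selection]\label{thm:clique}
Suppose that $e^{-an}q_{\cM}(n)/q_{\cM_0}(n)\to0$ for every incompatible $\cM$
and every $a>0$. Then, under either norm, $r_p(\cM_0|\by)\to1$ in probability if
and only if
\begin{equation}\label{eq:pen}
q_{\cM}(n)/q_{\cM_0}(n)=o\bigl(n^{(m(\cM)-m(\cM_0))/2}\bigr)
\quad\text{for every compatible }\cM\ne\cM_0 .
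\end{equation}
In particular, the convergence holds when the ratios in \eqref{eq:pen} are
bounded.
\end{thm}

The last sentence is \cite[Theorem 5.1]{Shi}. The additional assumption made
there, that $\det\Sigma_0<\det\Sigma_0^{\cM}$ for incompatible $\cM$, always
holds by Lemma~\ref{lem:gap}.

\section{Discussion}\label{sec:disc}

Both theorems require very little probability. We use laws of large numbers for
finitely many statistics and, for cliques, Markov's inequality. No central limit
theorem is involved.

The remaining work is done by the algebra of the model. Since $A\mapsto AA^T$ is
quadratic, local injectivity already makes the Fisher information nonsingular,
a point that is not checked in \cite{Shi}. The symmetry about a midpoint that we
use for this is a standard device for quadratic maps, familiar from the
quadratic case of the Jacobian conjecture \cite{BCW}. Since $D$ is a norm of
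minors, uniform control of the Jacobian follows from the triangle inequality.
For cliques, \eqref{eq:odds} below shows that the fiducial odds have the form of
Schwarz's criterion \cite{Schwarz}: each pair sharing a clique costs a factor
$n^{-1/2}$ before any penalty is applied. Like the two theorems of \cite{Shi},
our results concern fixed $p$.

\section{Appendix}\label{sec:app}

\subsection{Proof of Proposition \ref{prop:lik}}

\begin{proof}
Put $F_0=F(\Sigma_0,\cdot)$. Since $\log F$ is affine in $S$, the information
$I(A_0)$ is the Hessian of $\frac12\log F_0$ on $\cL$ at $A_0$. Differentiating
along $A_0+tH$ gives the usual Gaussian formula
\[
Q(H)=\tfrac12\bigl\|A_0^{-1}(A_0H^T+HA_0^T)A_0^{-T}\bigr\|^2 .
\]
If $Q(H)=0$, then $A_0+tH$ and $A_0-tH$ have the same covariance
$\Sigma_0+t^2HH^T$, so $H=0$ by (a). Thus $Q$ is positive definite.

Choose $s>0$ below the least eigenvalue of $\Sigma_0$, and take $n$ so large
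that $S_n-s\,\Id$ is positive definite. If $AA^T$ has eigenvalues $\lambda_j>0$,
then
\begin{equation}\label{eq:coercive}
F_n(A)\ge\prod_{j=1}^p\lambda_je^{s/\lambda_j}
\ge\prod_{j=1}^p\Bigl(s+\lambda_j+\frac{s^2}{2\lambda_j}\Bigr)
\ge s^{p-1}\Bigl(\|A\|^2+\frac{s^2}2\|A^{-1}\|^2\Bigr).
\end{equation}
So a bound on $F_n(A)$ confines $A$ to a compact set of invertible matrices that
does not depend on $n$. Consequently, for invertible $A_n\in\overline\Theta$ and
along any subsequence,
\begin{equation}\label{eq:cons}
\limsup F_n(A_n)\le F_0(A_0)\quad\Longrightarrow\quad A_n\to A_0 .
\end{equation}
Indeed, any limit point $A$ satisfies
$1\ge F_0(A)/F_0(A_0)=\prod_je^{\mu_j-1}/\mu_j$, where the $\mu_j$ are the
eigenvalues of $A^{-1}\Sigma_0A^{-T}$. As $e^{\mu-1}>\mu$ for $\mu\ne1$, all
$\mu_j$ equal $1$. Hence $AA^T=\Sigma_0$, and $A=A_0$ by (b).

By the same compactness, $F_n$ attains its minimum over the invertible matrices
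in $\overline\Theta$. Since $F_n(A_0)\to F_0(A_0)$, the minimizers tend to $A_0$
by \eqref{eq:cons}. For large $n$ they are therefore interior to $\Theta$, and
they are exactly the MLEs. In particular, the gradient of $\log F_n$ on $\cL$
vanishes at $\hA$. The Hessian of $\log F(S,A)$ in $A$ is continuous in $(S,A)$
and equals $2I(A_0)$ at $(\Sigma_0,A_0)$, so Taylor's theorem gives
\eqref{eq:local}.

Finally, $F_n(\hA)\le F_n(A_0)$ is bounded, so \eqref{eq:coercive} gives
$\rho_n(A)\ge c_0(\|A\|^2+\|A^{-1}\|^2)$ for some $c_0>0$. This contains the
first inequality in \eqref{eq:global}. If the second failed for every $c>0$,
then along a subsequence there would be $A_n\in\Theta\setminus\{\hA\}$ with
\[
0\le\log\rho_n(A_n)\le\rho_n(A_n)-1=o(\|A_n-\hA\|^2).
\]
Since $\rho_n(A_n)\ge c_0\|A_n\|^2$, the $A_n$ would be bounded. Then
$\rho_n(A_n)\to1$, and $A_n\to A_0$ by \eqref{eq:cons}. The last display now
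contradicts \eqref{eq:local}, because $Q$ is positive definite.
\end{proof}

\subsection{Proof of Proposition \ref{prop:jac}}

\begin{proof}
For a $p\times k$ matrix $W$, the Cauchy--Binet formula reads
$\det(VW)_{\bi}=\sum_R\det(V^R)_{\bi}\,\det W_R$. Here $R$ runs over the
$k$-element subsets of $\{1,\dots,p\}$, and $W_R$ consists of the corresponding
rows of $W$. Since $D$ is a norm of the vector of minors,
\[
|D(VW)-D(VW')|\le\sum_RD(V^R)\,|\det W_R-\det W'_R| .
\]
By \eqref{eq:LLN}, almost surely the finitely many sequences $D(V^R)$ and
$D(VW_i(A_0))$ all have finite positive limits. Taking $W'=0$ and using
Hadamard's bound $|\det W_R|\le\|W\|^k$, we find that $D(VW_i(A))$ is at most a
constant times $\|A^{-1}\|^{p_i}$, uniformly in $n$ and $A$. Taking $W=W_i(A_n)$
and $W'=W_i(A_0)$, we find that $D(VW_i(A_n))$ has the same limit as
$D(VW_i(A_0))$. Multiplying over $i$ gives both assertions.
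\end{proof}

\subsection{Proof of Theorem \ref{thm:bvm}}

\begin{proof}
Fix a sample sequence for which $S_n\to\Sigma_0$ and the conclusions of
Proposition~\ref{prop:jac} hold. For $B\in\R^d$ and $A=\hA+B/\sqrt n$, put
\[
w_n(B)=J(\by,A)\,\rho_n(A)^{-n/2}\quad\text{if }A\in\Theta,
\qquad w_n(B)=0\quad\text{otherwise}.
\]
Then $\pi^*(\cdot,\by)$ is proportional to $w_n$. For fixed $B$, the point $A$
tends to the interior point $A_0$. So \eqref{eq:local} and
Proposition~\ref{prop:jac} give $w_n(B)\to w(B):=J_0e^{-Q(B)/2}$.

By Proposition~\ref{prop:jac} and the first inequality in \eqref{eq:global},
$J(\by,A)\le K'\rho_n(A)^{d/2}$ with $K'=Kc^{-d/2}$. By the second, for all large
$n\ge4d$ and all $B$,
\[
w_n(B)\le K'\Bigl(1+\frac{c\|B\|^2}n\Bigr)^{-(n-d)/2}
\le K'\Bigl(1+\frac{c\|B\|^2}n\Bigr)^{-n/4}
\le K'\Bigl(1+\frac{c\|B\|^2}{4d}\Bigr)^{-d}.
\]
The last step is Bernoulli's inequality with exponent $n/(4d)$. The right side
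is integrable on $\R^d$, so $w_n\to w$ in $L^1$ by dominated convergence. Hence
$w_n/\int w_n\to w/\int w$ in $L^1$, which is \eqref{eq:bvm}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:gap}}

\begin{proof}
The matrix $(S^{\cM})^{-1}$ vanishes off the blocks of $\cM$, so
$\tr\{(S^{\cM})^{-1}S\}=p$. The positive eigenvalues of
$(S^{\cM})^{-1/2}S(S^{\cM})^{-1/2}$ thus have mean $1$. Their product
$e^{-\phi_{\cM}(S)}$ is then at most $1$, with equality exactly when all of them
equal $1$, that is, when $S=S^{\cM}$. If $\cM$ is compatible, the smooth function
$\phi_{\cM}$ attains its minimum $0$ at $\Sigma_0$. Its gradient vanishes there,
and Taylor's theorem gives the last assertion.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clique}}

\begin{proof}
We have $E\|S_n-\Sigma_0\|^2=n^{-1}E\|Y_1Y_1^T-\Sigma_0\|^2$. By Markov's
inequality and Lemma~\ref{lem:gap},
\begin{equation}\label{eq:tight}
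n\,\phi_{\cM}(S_n)=O_P(1)\quad\text{for every compatible }\cM .
\end{equation}
Stirling's formula gives $\Gamma(x-b)\sim x^{-b}\Gamma(x)$ for fixed $b$, whence
$\prod_i\Gamma_{g_i}(n/2)\sim\Gamma(n/2)^p(2\pi/n)^{m(\cM)/2}$. The factors
$D(V^{R_i})$ in \eqref{eq:rM} have finite positive limits by \eqref{eq:LLN}.
Writing $\det S_n^{\cM}=e^{\phi_{\cM}(S_n)}\det S_n$ and applying
\eqref{eq:tight} to $\cM_0$, we obtain for every $\cM$
\begin{equation}\label{eq:odds}
\frac{r_p(\cM|\by)}{r_p(\cM_0|\by)}
=\frac{q_{\cM}(n)}{q_{\cM_0}(n)}\;n^{-(m(\cM)-m(\cM_0))/2}
\exp\Bigl\{-\frac n2\phi_{\cM}(S_n)+O_P(1)\Bigr\}.
\end{equation}
There are finitely many models, so $r_p(\cM_0|\by)\to1$ in probability exactly
when this ratio tends to $0$ in probability for each $\cM\neq\cM_0$.

If $\cM$ is incompatible, then $\phi_{\cM}(S_n)\to\phi_{\cM}(\Sigma_0)>0$ almost
surely, by Lemma~\ref{lem:gap}. The ratio tends to $0$ by the hypothesis with
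$a=\phi_{\cM}(\Sigma_0)/4$. If $\cM$ is compatible, the whole exponent is
$O_P(1)$ by \eqref{eq:tight}. The ratio then tends to $0$ in probability exactly
when its deterministic factor does, and this is \eqref{eq:pen}.
\end{proof}

\end{document}
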